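# Minimax Limits of Calibration for Temporal Observation Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately noisy calibration trajectories can evaluate and rank undeployed observation protocols. For occupation-time targets, Zhang (2026a) obtained a worst-case error of order $m^{-1/4}$ from $m$ trajectories on a fixed grid. We determine how far this rate can be improved. One explicit quantity gives the minimax selection regret of every pre-specified calibration design, uniformly in the grid size $p$. With noiseless candidate measurements, $m^{-1/4}$ is optimal, even if every calibration unit carries its exact target and an infinite benchmark observes all but two time points. With noisy candidates, selection has root-$m$ regret, but the minimax error of values estimated from calibration alone is of order $m^{-1/2}+m^{-1/4}(\log p)^{-3/4}$. If calibration precision is bought by replication, accuracy $\varepsilon$ for noiseless candidates costs order $\varepsilon^{-2-1/k}$ with $k$ precision tiers, and order $\varepsilon^{-2}\log(1/\varepsilon)$ with the best pre-specified design. Matching bounds are proved for targets of every regularity index between zero and one.

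## 1 Introduction

The value of a measurement that has never been collected must be learned from other measurements. Zhang (2026a) showed that a benchmark gathered under one temporal protocol may leave the value of another undetermined, and proposed a densely observed calibration sample as a remedy. This raises a quantitative question: what is the finest comparison that such a sample can support?

The question is most delicate for occupation targets, such as the fraction of a night spent in one sleep stage. Their covariance transform has a square-root singularity at perfect correlation. A latent fluctuation small enough to be hidden by calibration noise can therefore still change a protocol's value appreciably.

Zhang (2026a, Theorems 10 and 11, Corollary 12) bounds the value error and selection regret of a plug-in estimator by $O_p(m^{-1/4})$, with a root-$m$ rate at each fixed interior model. These are upper bounds for one estimator, a fixed grid and a common noise level. They leave open whether a better estimator, exact labels, a denser grid or a different allocation of effort can improve the worst case.

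We answer these questions with matching upper and lower bounds. Theorem 3 characterises the resolution of an arbitrary calibration design, and a four-point example shows that labels and benchmark data cannot improve it. Theorem 5 finds the exact benefit of a denser grid. Theorem 7 finds the least cost of a prescribed resolution.

Section 2 defines the risks, and Sections 3–5 state the results. Section 6 discusses earlier work, and Sections 7 and 8 conclude. The appendices contain the full proofs.

## 2 Problem Formulation and Calibration Risk

### 2.1 Targets and Protocol Value

Let $Z\sim\mathcal N(0,K)$, where $K$ is a $p\times p$ correlation matrix and $p\ge4$. The target is $\Theta=p^{-1}\sum_jg(Z_j)$, scaled so that $\operatorname{Var}g(Z_1)=1$. If two standard normal variables have correlation $q$, their images under $g$ have covariance
$$C_g(q)=\sum_{\nu\ge1}\alpha_\nu q^\nu,\qquad \alpha_\nu\ge0,\qquad\sum_\nu\alpha_\nu=1.$$

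A protocol $S$ observes $Y_S=A_SZ+\varepsilon_S$, with independent Gaussian noise of diagonal covariance $R_S$. Each row of $A_S$ is a point or window action, so its entries are non-negative and sum to one. Put $\Sigma_S=A_SKA_S^\top+R_S$ and $Q_S(K)=KA_S^\top\Sigma_S^{-1}A_SK$. The value $\mathcal I_g=\operatorname{Var}\{\mathbb E(\Theta\mid Y_S)\}/\operatorname{Var}\Theta$ equals $F_g/V_g$ (Zhang, 2026b), where
$$F_g(S;K)=\frac1{p^2}\sum_{j,k}C_g\{Q_S(K)_{jk}\},\qquad V_g(K)=\frac1{p^2}\sum_{j,k}C_g(K_{jk}).$$

**Definition 1 (Index of a target).** The target has index $\beta\in(0,1)$ if $x^{1-\beta}C_g'(1-x)$ has a finite positive limit as $x\downarrow0$.

For a threshold at $c$, the derivative $C_g'(q)$ is proportional to $e^{-c^2/(1+q)}/\sqrt{1-q^2}$ (Plackett, 1954). Occupation targets thus have index $1/2$. Every index occurs, as $C_g(q)=1-(1-q)^\beta$ shows. Throughout, $g$ has index $\beta$.

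### 2.2 Calibration Designs and Minimax Risks

Fix $d\ge1$, $N\ge2$ and $\lambda,v_0\in(0,1)$. A candidate family $\Pi$ has at most $N$ protocols of at most $d$ actions each. Every action has noise variance at least $r\in[0,1]$. The model class consists of all correlation matrices with $V_g(K)\ge v_0$ and $\Sigma_S\succeq\lambda I$ for $S\in\Pi$. These are the stability conditions of Zhang (2026a).

A *calibration design* is a pre-specified list of known noise levels $\sigma_1,\dots,\sigma_m\in(0,1]$. It produces independent observations
$$W^{(i)}=Z^{(i)}+\sigma_iG^{(i)},\qquad Z^{(i)}\sim\mathcal N(0,K),\quad G^{(i)}\sim\mathcal N(0,I_p),$$
with $G^{(i)}$ independent of $Z^{(i)}$. The minimax value error and selection regret are
$$\mathcal R_{\rm val}=\sup_\Pi\inf_{\widehat{\mathcal I}}\sup_K\mathbb E\max_{S\in\Pi}|\widehat{\mathcal I}(S)-\mathcal I_g(S;K)|,$$
$$\mathcal R_{\rm sel}=\sup_\Pi\inf_{\widehat S}\sup_K\mathbb E\Big\{\max_{S\in\Pi}\mathcal I_g(S;K)-\mathcal I_g(\widehat S;K)\Big\}.$$

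The risks $\mathcal R^+_{\rm val}$ and $\mathcal R^+_{\rm sel}$ allow two further inputs. One is the exact target $\Theta^{(i)}$ of every calibration unit. The other is the population law of $\big((Z_j)_{j\ne1,3},\Theta\big)$, which represents an infinite benchmark.

Constants, including those in $\lesssim$ and $\asymp$, depend only on $(g,d,N,\lambda,v_0)$ unless stated otherwise. They do not depend on $p$, $r$ or the calibration design.

## 3 Calibration Resolution

### 3.1 Minimax Characterisation

A unit is informative about a latent variance of size $h$ when its noise variance is not much larger than $h$.

**Definition 2 (Effective sample size and resolution).** Set
$$J(h)=\sum_{i=1}^m\Big(\frac h{h+\sigma_i^2}\Big)^2,\qquad \mathcal E(r)=\sup_{r\le h\le1}\frac{h^\beta}{\sqrt{1+J(h)}}.$$

**Theorem 3 (Resolution of a calibration design).** For every design, every $p\ge4$ and every $r\in[0,1]$,
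$$\mathcal R_{\rm sel}\asymp\mathcal R_{\rm sel}^+\asymp\mathcal R_{\rm val}^+\asymp\mathcal E(r),\qquad \mathcal E(r)\lesssim\mathcal R_{\rm val}\lesssim\mathcal E(0).$$

*Proof idea.* We write $C_g(q)$ as an integral over $h$ of the indicators that $q$ is within $h$ of $\pm1$. Each indicator is estimated with weights suited to its scale. The lower bounds come from Example 4. Details are in Appendix A.

Suppose that all units have noise level $\sigma$, and put $\delta=\sigma^2/\sqrt m$. Then $\{1+J(h)\}^{-1/2}\asymp m^{-1/2}+\min(1,\delta/h)$, so
$$\mathcal E(r)\asymp m^{-1/2}+\delta(r+\delta)^{\beta-1}.\tag{1}$$
For an occupation target with $r=0$ and $\sigma=1$, all four risks have order $m^{-1/4}$. Hence no procedure improves Zhang's worst-case exponent, on any grid of four or more points.

### 3.2 A Four-Point Construction

**Example 4 (Two nearly interchangeable windows).** Let $0\le|t|<h<1/2$. Take independent centred normal variables $X,\xi_1,\xi_2$ with variances $1,h+t,h-t$. Put
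$$(Z_1,Z_2,Z_3,Z_4)=\sqrt{1-2h}\,X\,(1,1,1,1)+\xi_1(1,1,-1,-1)+\xi_2(-1,1,1,-1),$$
and $Z_j=X$ for $j\ge5$. Call the correlation matrix $K_t$. Protocol $S_1$ observes $(Z_1+Z_2)/2$ and protocol $S_2$ observes $(Z_2+Z_3)/2$, each with noise variance $r$.

Exchanging $\xi_1$ and $\xi_2$ exchanges $Z_1$ and $Z_3$. Thus $K_t$ and $K_{-t}$ have the same benchmark law, and they exchange the values of $S_1$ and $S_2$. This much is an instance of Zhang's permutation equivalence.

The additional feature is that changing the sign of either $\xi_1$ or $\xi_2$ also permutes the trajectory. An exact label therefore reveals neither sign. As a result, a labelled unit carries only as much information about the sign of $t$ as one term of $J(h)$ allows.

## 4 Grid Size and Value Error

Selection does not require the denominator $V_g$, but evaluation does. Without benchmark information, this creates a separate source of error.

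**Theorem 5 (Sharp dependence on the grid).** Suppose that $\sigma_i=\sigma$ for all $i$ and that $\log p\le m$. With $\delta=\sigma^2/\sqrt m$,
$$\mathcal R_{\rm val}\asymp\frac1{\sqrt m}+\delta(r+\delta)^{\beta-1}+\Big\{\frac{\delta}{(\log p)^{3/2}}\Big\}^{\beta}.$$

*Proof idea.* Averaging over pairs of time points offsets the variance of a high-order bias correction. For the converse, we draw factor loadings from two priors whose first $\lceil\log p\rceil$ moments agree. Details are in Appendix B.

For an occupation target with $r=\sigma=1$, the two theorems give
$$\mathcal R_{\rm sel}\asymp m^{-1/2},\qquad\mathcal R_{\rm val}\asymp m^{-1/2}+m^{-1/4}(\log p)^{-3/4}.$$
Bounding regret by uniform value error can therefore lose a power of $m$. Root-$m$ evaluation from calibration alone requires $\log p\gtrsim m^{1/3}$.

These grid-uniform rates require a change of estimator.

**Example 6 (Covariance repair on a dense grid).** Zhang's estimator subtracts the noise covariance from the sample covariance $\widehat\Sigma$, floors the eigenvalues at $\tau_m\downarrow0$, and rescales to unit diagonal. Take $K=\mathbf 1\mathbf 1^\top$ and $\sigma=1$, and let $m\to\infty$ with $p/m\to\infty$.

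Since $\widehat\Sigma$ has rank at most $m$, the floored matrix is $\widehat\Sigma-B+B'$, where $B\succeq0$, $\operatorname{tr}B\le m$ and $0\preceq B'\preceq\tau_mI$. Exchangeability gives $\mathbb EB_{jj}\le m/p\to0$. Each estimated off-diagonal correlation thus tends to $1/2$ in probability. A noiseless point measurement has true value one, but its estimated value tends to $C_g(1/4)/C_g(1/2)\le1/2$.

## 5 Cost-Constrained Calibration Design

Suppose that unit $i$ is measured $M_i$ times with independent unit-variance errors. The average is sufficient and has $\sigma_i^2=1/M_i$. The cost is $n=\sum_iM_i$, and a *tier* is the set of units sharing a replication count.

Let $n_k(\varepsilon)$ be the least cost of a design with at most $k$ tiers and $\mathcal E(r)\le\varepsilon$. Define $n_\infty(\varepsilon)$ without the restriction on tiers. By Theorem 3, these are the costs of regret of order $\varepsilon$. When $r=0$, they are also the costs of value error of that order.

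**Theorem 7 (Cost of resolution).** Let $0<\varepsilon\le1/2$, and put
$$h_*=\max(r,\varepsilon^{1/\beta}),\qquad s_k=\sum_{l=1}^k\Big(\frac\beta{1-\beta}\Big)^l.$$
Then
$$n_k(\varepsilon)\asymp\varepsilon^{-2}h_*^{-\beta/s_k},\qquad n_\infty(\varepsilon)\asymp\varepsilon^{-2}\int_{h_*}^2h^{2\beta-2}\,dh.$$
The constants in the first relation may also depend on $k$.

*Proof idea.* Each tier resolves an interval of scales, and these intervals must cover $[h_*,1]$, up to constants. The unrestricted bound follows from the identity $\int_0^\infty J(h)h^{-2}\,dh=n$. Details are in Appendix C.

For occupation targets with $r=0$, the optimal errors are as follows.

| Design | Optimal error at cost $n$ |
|---|---|
| One measurement per unit | $n^{-1/4}$ |
| One tier | $n^{-1/3}$ |
| $k$ tiers | $n^{-k/(2k+1)}$ |
| Unrestricted pre-specified design | $\sqrt{(\log n)/n}$ |

On a fixed grid, the last logarithm is caused by specifying the design in advance.

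**Proposition 8 (A pilot removes the logarithm).** Let $\beta=1/2$ and $0<\varepsilon\le1/2$. There is a two-stage design with expected cost $O(p^2\varepsilon^{-2})$ whose expected value error and regret are $O(\varepsilon)$, uniformly over the model class.

The proof is in Appendix C.3.

## 6 Related Work

### 6.1 Protocol Evaluation

The model, the permutation argument and the $m^{-1/4}$ upper bound are due to Zhang (2026a). That paper also shows that the Hölder exponent $1/2$ of the threshold transform is sharp. Sharpness of a modulus does not give a statistical lower bound, as the root-$m$ regret in Section 4 illustrates.

### 6.2 Non-Smooth Functionals

Fourth-root rates at singular parameter values are classical (Chen, 1995). Example 4 shows that such a singularity survives exact aggregate labels and affects the choice of protocol.

Moment-matching priors and unbiased estimation of an approximant come from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Theorem 5 follows their strategy. Its estimator uses the imaginary-noise correction of Stefanski (1989), analysed through the isometry of Bargmann (1961).

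For covariance matrices, Fan, Rigollet and Wang (2015) estimate functionals under sparsity, and Koltchinskii (2022) treats smooth functionals. Here the matrix is dense and the functional is singular on the boundary of the parameter set.

### 6.3 Replication and Design

Cube-root rates and multilevel improvements are familiar in nested simulation (Gordy and Juneja, 2010; Giles and Haji-Ali, 2019). Our dyadic tiers borrow the multilevel idea. Braess and Dette (2007) show that maximin designs can need arbitrarily many support points as the parameter range grows.

Recent preprints study replication for latent covariance from binary trials (Shirota, 2026), for the proportion of groups beyond a threshold (arXiv:2612.41514), and for a distribution of means (arXiv:2612.50815). They concern nonparametric latent laws and different estimands.

## 7 Discussion

Different kinds of additional data remove different errors. A benchmark supplies the target variance and eliminates the last term of Theorem 5, but it leaves the worst-case regret unchanged. A denser grid reduces the same term logarithmically. Replication changes the regret exponent itself.

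The lower bounds describe highly correlated trajectories and are compatible with root-$m$ convergence at each fixed interior model. They also hold over positive-definite matrices (Appendices A.3 and B.3). We assume uniform target weights and known isotropic calibration noise, and we do not optimise the dependence on $d$, $N$, $\lambda$ or $v_0$.

## 8 Conclusion

Calibration resolution is determined by the effective sample size at each scale of latent variation. This yields sharp limits on what estimators, labels, grids and replication can achieve. For occupation targets, the $m^{-1/4}$ guarantee is unimprovable in its original setting. Tiered replication brings the error within a factor $\sqrt{\log n}$ of the parametric rate, and no pre-specified design does better.

## Appendix A. Proofs for Calibration Resolution

Definition 1 implies, for $0<x\le1$ and $y\ge1$,
$$|C_g'(\pm(1-x))|\lesssim x^{\beta-1},\qquad1-C_g(1-x)\asymp x^\beta,\qquad\sum_{\nu\ge y}\alpha_\nu\asymp y^{-\beta}.\tag{2}$$
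It also gives $C_g'(1-x)\asymp x^{\beta-1}$ for $x\le3/4$.

The last relation in (2) uses Karamata's theorem (Feller, 1971, XIII.5, Theorem 5). If $a_n\ge0$ is monotone and $\sum a_ns^n\sim c(1-s)^{-\rho}$ with $c,\rho>0$, then $a_n\sim cn^{\rho-1}/\Gamma(\rho)$. We apply this to $a_n=\sum_{\nu>n}\alpha_\nu$, whose generating function is $\{1-C_g(s)\}/(1-s)$.

We also use that $J$ is increasing and that $J(\theta h)\ge\theta^2J(h)$ for $0<\theta\le1$.

### A.1 Estimation at One Scale

For $0<h\le1$, define
$$\widehat K_h=\frac1{J(h)}\sum_i\Big(\frac h{h+\sigma_i^2}\Big)^2\big(W^{(i)}W^{(i)\top}-\sigma_i^2I\big).$$
Fix $S,j,k$, and abbreviate $Q=Q_S(K)$. We estimate $x_\pm=1\mp Q_{jk}$ by
$$\widehat x_{\pm,h}=\tfrac12(\widehat K_{h,jj}+\widehat K_{h,kk})\mp Q_S(\widehat K_h)_{jk},$$
setting $Q_S(\widehat K_h)=0$ if the required inverse does not exist. The quantities $1\mp K_{jk}$ are estimated in the same way, with $\widehat K_h$ in place of $Q_S(\widehat K_h)$.

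**Lemma 9 (Relative error).** For each of these quantities $x$ and every $0<y\le1$,
$$\mathbb P\{|\widehat x_h-x|\ge y(x+h)\}\lesssim\frac1{y^2\{1+J(h)\}}.$$

*Proof.* Put $E=\widehat K_h-K$ and $\|v\|_h^2=v^\top Kv+h|v|^2$. Then
$$\operatorname{Var}(v^\top W^{(i)})\le\|v\|_h^2\,(h+\sigma_i^2)/h.$$
A product of two centred jointly normal variables has variance at most twice the product of their variances. Hence
$$\mathbb E(v^\top Ev')^2\le2\|v\|_h^2\|v'\|_h^2/J(h).\tag{3}$$

Let $P=K-Q$, $\widehat P=\widehat K_h-Q_S(\widehat K_h)$ and $u=e_j\mp e_k$. Direct expansion gives
$$\widehat x_h-x=\tfrac12u^\top Eu\pm(\widehat P-P)_{jk},\qquad2x=P_{jj}+P_{kk}+u^\top Qu.$$
Since $P,Q\succeq0$, we obtain $P_{jj},P_{kk}\le2x$ and $u^\top Ku\le4x$.

Let $\gamma_j=\Sigma_S^{-1}A_SKe_j$ and $\rho_j=e_j-A_S^\top\gamma_j$. Then $|\gamma_j|^2\le1/\lambda$ and $\rho_j^\top K\rho_j\le P_{jj}$. Thus $u,\rho_j,\rho_k$ have squared $h$-norm $O(x+h)$. Each row of $A_S$ has squared $h$-norm at most $2$.

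Write $\widehat\Sigma_S=A_S\widehat K_hA_S^\top+R_S$. Substituting $A_S\widehat K_he_j=\widehat\Sigma_S\gamma_j+A_SE\rho_j$ into the definition of $\widehat P$ gives
$$(\widehat P-P)_{jk}=\rho_j^\top E\rho_k-(A_SE\rho_j)^\top\widehat\Sigma_S^{-1}(A_SE\rho_k).$$

Let $D$ be the maximum of $|v^\top Ev'|/(\|v\|_h\|v'\|_h)$ over the non-zero vectors among $u,\rho_j,\rho_k$ and the rows of $A_S$. By (3), $\mathbb ED^2\lesssim1/J(h)$. If $D\le\lambda/(4d)$, then $\widehat\Sigma_S\succeq\lambda I/2$, and the displayed identities give $|\widehat x_h-x|\lesssim D(x+h)$.

Chebyshev's inequality proves the claim when $J(h)\ge1$, and otherwise it is trivial. For $x=1\mp K_{jk}$, only the term $u^\top Eu/2$ occurs. ∎

### A.2 Upper Bounds in Theorem 3

Since $R_S\succeq(r/d)A_SKA_S^\top$, we have $Q\preceq K/(1+r/d)$. Hence $x_\pm\ge r':=r/(d+1)$, and
$$C_g(Q_{jk})=\int_{r'}^1\big[C_g'(1-h)\mathbf 1\{x_+<h\}-C_g'(h-1)\mathbf 1\{x_-<h\}\big]\,dh.$$
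Estimate this integral by replacing $x_\pm$ with $\widehat x_{\pm,h}$, and average over $j,k$ to obtain $\widehat F(S)$.

An indicator can be wrong only if $|\widehat x_h-x|\ge|x-h|$. By Lemma 9, this has probability at most a constant times
$$\min\Big\{1,\frac{(x+h)^2}{(x-h)^2\{1+J(h)\}}\Big\}.$$
Outside $[x/2,2x]$, we have $x+h\le3|x-h|$. Inside that interval, $J(h)\asymp J(x)$, and we use $\int_{\mathbb R}\min(1,a^2/z^2)\,dz=4a$. By (2), each of $x=x_\pm$ therefore contributes expected error at most a constant times
$$\int_{r'}^1\frac{h^{\beta-1}}{1+J(h)}\,dh+\frac{x^\beta}{\sqrt{1+J(x)}}.\tag{4}$$

Put $e=\mathcal E(r')$. As $x\le2$, the second term is at most $2e$. The first is at most
$$\int_0^\infty h^{\beta-1}\min(1,e^2h^{-2\beta})\,dh=2e/\beta.$$
The scaling property of $J$ gives $e\le(d+1)\mathcal E(r)$. Summing over protocols,
$$\mathbb E\max_S|\widehat F(S)-F_g(S;K)|\lesssim\mathcal E(r).$$
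The same construction with $r'=0$ gives $\widehat V$ with $\mathbb E|\widehat V-V_g|\lesssim\mathcal E(0)$.

The maximiser of $\widehat F$ has regret at most $2\max_S|\widehat F-F_g|/v_0$. The estimator $\widehat F/\max(\widehat V,v_0)$ has error at most
$$\big(|\widehat F-F_g|+|\widehat V-V_g|\big)/v_0.\tag{5}$$
When the benchmark law is known, take $\widehat V=V_g$. This proves all the upper bounds.

### A.3 Lower Bounds in Theorem 3

We use Example 4. All entries of $K_t$ are at least $1-4h$, so $K_t$ belongs to the model class when $h$ is small.

**Value gap.** We claim that there is $c_0>0$ such that, for $h\le c_0$ and $|t|\le c_0h$,
$$-\partial_tF_g(S_1;K_t)\gtrsim(h+r)^{\beta-1}.\tag{6}$$
Put $s=1-h+t+r$. Then $Q_{jk}=b_jb_k$, where
$$b_1=b_2=\frac{1-h+t}{\sqrt s},\qquad b_3=b_4=\frac{1-3h-t}{\sqrt s},\qquad b_j=\sqrt{\frac{1-2h}s}\quad(j\ge5).$$
The logarithmic derivatives $\ell_j=\partial_t\log b_j$ are
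$$\ell_1=\frac1{1-h+t}-\frac1{2s},\qquad\ell_3=-\frac1{1-3h-t}-\frac1{2s},\qquad\ell_j=-\frac1{2s}\quad(j\ge5).$$
With $x_{jk}=1-b_jb_k$ and $\psi(x)=(1-x)C_g'(1-x)$,
$$\partial_tF_g=2p^{-2}\sum_{j,k}\ell_j\psi(x_{jk}).$$

For small $c_0$, these formulas give $x_{jk}\asymp h+r$ and $h-|t|\le x_{jk}\le3/4$. Thus $\psi(x_{jk})\asymp(h+r)^{\beta-1}$. They also give $0\le x_{3k}-x_{1k}\le2(h+t)/\sqrt s$.

The terms with $j\ge5$ already have the required sign and size. It suffices to bound
$$\ell_1+\ell_3\,\psi(x_{3k})/\psi(x_{1k})$$
above by a negative constant. Consider any sequence of parameters with $h\to0$ and $t/h\to0$, and pass to a subsequence on which $r\to r_0$.

If $r_0>0$, the ratio of the $\psi$ values tends to one, and the expression tends to $-1/(1+r_0)\le-1/2$.

If $r_0=0$, then $\ell_1\to1/2$, $\ell_3\to-3/2$ and $\limsup x_{3k}/x_{1k}\le3$. By Definition 1, the expression has upper limit at most $(1-3^\beta)/2<0$. This proves (6).

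Since $V_g(K_t)=V_g(K_{-t})\le1$, for $0<t\le c_0h$ the two models rank $S_1$ and $S_2$ in opposite orders. The value gap is at least a constant times $t(h+r)^{\beta-1}$.

**Information in one labelled unit.** Reveal $X$, $u=\max(|\xi_1|,|\xi_2|)$ and $v=\min(|\xi_1|,|\xi_2|)$. These variables determine $\Theta$ and have the same law under $K_{\pm t}$.

Conditionally on them, the signs of $\xi_1,\xi_2$ are independent and uniform. The event $|\xi_1|=u$ has conditional probability $(1\pm\kappa)/2$, where
$$\kappa=\tanh\frac{t(u^2-v^2)}{2(h^2-t^2)}\le\frac{tu^2}{h^2}.$$

Only the projections of $W$ onto the two orthogonal contrasts in Example 4 remain informative. Let $f_u$ be the density of the equal mixture of $\mathcal N(\pm2u,\sigma_i^2)$. The projections have conditional densities
$$P_\pm=\tfrac{1\pm\kappa}2f_u\otimes f_v+\tfrac{1\mp\kappa}2f_v\otimes f_u.$$

Write $d_H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$. This lies between one half of $\int(f-f')^2/(f+f')$ and that integral. Consequently,
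$$d_H^2(P_+,P_-)\le2\kappa^2d_H^2(f_u\otimes f_v,f_v\otimes f_u)\le4\kappa^2d_H^2(f_u,f_v).$$
Moreover, $d_H^2(f_u,f_0)\le\chi^2(f_u,f_0)=\cosh(4u^2/\sigma_i^2)-1$. The triangle inequality and $d_H^2\le2$ give $d_H^2(f_u,f_v)\lesssim\min(1,u^4/\sigma_i^4)$.

Now average, using $\mathbb Eu^4\lesssim h^2$ and $\mathbb Eu^8\lesssim h^4$, and sum over units. The two labelled samples have squared Hellinger distance at most
$$C\frac{t^2}{h^2}\sum_i\min(1,h^2/\sigma_i^4)\le4C\frac{t^2}{h^2}J(h).\tag{7}$$

**Testing.** Given a positive $h_0\in[r,1]$, choose $h=c_0h_0$ and $t=ch/\sqrt{1+J(h_0)}$, with $c$ small. By (7), the samples are within total variation $1/2$. Their benchmark laws coincide, so every test errs with probability at least $1/4$ under one of the models.

The value gap is at least a constant times $h_0^\beta/\sqrt{1+J(h_0)}$. A selection rule defines a test, and so does an estimator of the value of $S_1$. Taking the supremum over $h_0$ proves the lower bounds. ∎

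**Positive-definite models.** Replace $Z$ by $\sqrt{1-\eta}\,Z+\sqrt\eta\,G$, with $G$ independent and standard normal. Write $Z=\Xi Z^\circ$, where $Z^\circ$ has $(\xi_1,\xi_2)=(u,v)$ and $\Xi$ is one of eight permutations. Also reveal $\Xi^{-1}G$, which is independent of $(\Xi,X,u,v)$.

The revealed variables determine the new label. The conditional laws of $W$ are Gaussian mixtures with unchanged weights, and their means converge as $\eta\downarrow0$. Thus (7) holds in the limit by dominated convergence. Benchmark equivalence is preserved, and the value gap converges.

## Appendix B. Proofs for Grid Size and Value Error

### B.1 An Unbiased Estimator of a Radial Wave

For $\tau\ge0$, the function
$$\varphi_\tau(z)=\cos\Big\{\tau\Big(\frac1m\sum_iz_i^2\Big)^{1/2}\Big\}$$
is entire on $\mathbb C^m$ and has at most exponential growth. Let $G,G'$ be independent standard normal vectors in $\mathbb R^m$. For $U=\zeta+\sigma G$ with $\zeta\in\mathbb R^m$, put
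$$\widehat\varphi_\tau(U)=\mathbb E_{G'}\varphi_\tau(U+\mathrm i\sigma G').$$

**Lemma 10 (Variance of the correction).** Let $a=\tau\sqrt\delta$ satisfy $a^{4/3}\le m/16$. For every $\zeta$, the estimator $\widehat\varphi_\tau(U)$ is real, has mean $\varphi_\tau(\zeta)$, and has standard deviation at most $C(m^{-1/2}+a^2)\exp(Ca^{4/3})$.

*Proof.* Expand $\varphi_\tau(\zeta+\sigma w)=\sum_\gamma c_\gamma w^\gamma$ over multi-indices. The coefficients are real. The Hermite polynomials satisfy $H_\gamma(x)=\mathbb E(x+\mathrm iG')^\gamma$, so $\widehat\varphi_\tau(U)=\sum_\gamma c_\gamma H_\gamma(G)$. Exponential growth justifies termwise integration.

Take $w=(G+\mathrm iG')/\sqrt2$. Both $\{H_\gamma(G)\}$ and $\{w^\gamma\}$ are orthogonal families with squared norms $\gamma!$. This proves unbiasedness and gives
$$\operatorname{Var}\widehat\varphi_\tau(U)=\mathbb E|\varphi_\tau(\zeta+\sigma w)-\varphi_\tau(\zeta)|^2.\tag{8}$$

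Rotate so that $\zeta=|\zeta|e_1$. Set $y=\sigma w_1/\sqrt m$ and $z=\sigma^2\sum_{i\ge2}w_i^2/m$, and consider the entire function
$$\chi(\omega)=\cos\Big\{\tau\sqrt{(|\zeta|/\sqrt m+\omega y)^2+\omega z}\Big\}.$$
The difference in (8) is $\chi(1)-\chi(0)$. The identity $2(\operatorname{Im}\sqrt b)^2=|b|-\operatorname{Re}b$ and the triangle inequality give
$$|\chi(\omega)|\le\exp\big(\tau|\omega y|+\tau\sqrt{|\omega z|}\big).$$

Put $B=\tau|y|+\tau^2|z|$. If $B\le1$, apply the Schwarz lemma on $|\omega|\le1/B$, where $|\chi|\le e^2$. If $B>1$, use the last display directly. In both cases,
$$|\chi(1)-\chi(0)|\le2e^2B\exp\big(am^{-1/4}|w_1|+a\sqrt\Omega\big),\qquad\Omega=\frac1{\sqrt m}\Big|\sum_{i\ge2}w_i^2\Big|.$$

The real and imaginary parts of $w_i^2$ each have moment generating function $(1-\theta^2)^{-1/2}$. Hence $\mathbb Ee^{\theta\Omega}\le2e^{C\theta^2}$ for $0\le\theta\le\sqrt m/4$. Using $4a\sqrt\Omega\le a^{2/3}\Omega+4a^{4/3}$ and $a^2/\sqrt m\le a^{4/3}$, we obtain
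$$\mathbb E\exp\big(4am^{-1/4}|w_1|+4a\sqrt\Omega\big)\le Ce^{Ca^{4/3}}.$$
Finally, $(\mathbb EB^4)^{1/4}\lesssim am^{-1/4}+a^2\lesssim m^{-1/2}+a^2$. Cauchy–Schwarz in (8) completes the proof. ∎

### B.2 Upper Bound in Theorem 5

By (1) and (5), it remains to estimate $V_g$. Write
$$C_g(q)=f_+(1-q)+f_-(1+q)+\Lambda(q),\qquad f_\pm(x)=\sum_\nu(\pm1)^\nu\alpha_\nu e^{-\nu x}.$$
The remainder $\Lambda$ is Lipschitz on $[-1,1]$. Indeed, for $0\le q\le1$ we have $\nu e^{-\nu(1+q)}\le1$ and $\nu|q^{\nu-1}-e^{-\nu(1-q)}|\le C$. The latter follows from $0\le e^{-nx}-(1-x)^n\le nx^2e^{-nx}$ on $[0,1]$. Negative $q$ follows from the parity of each summand.

Let $\mu_\pm$ be the sum over $\nu$ of $(\pm1)^\nu\alpha_\nu$ times the law of $|\mathcal N(0,2\nu)|$. Then $|\mu_-|\le\mu_+$ and $f_\pm(x)=\int\cos(\tau\sqrt x)\,d\mu_\pm(\tau)$. By (2), for every $T>0$,
$$\int\min(1,\tau^2/T^2)\,d\mu_+\le\sum_\nu\alpha_\nu\min(1,2\nu/T^2)\lesssim T^{-2\beta}.\tag{9}$$

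Choose $T$ by $\delta T^2=(c\log p)^{3/2}$. For small $c$, Lemma 10 applies to all $\tau\le T$, because $\log p\le m$, and its exponential factor is at most $p^{1/4}$.

Let $W_j\in\mathbb R^m$ collect the observations at time $j$. Let $\widetilde K_{jk}$ be $W_j^\top W_k/m$ clipped to $[-1,1]$. Define
$$\widehat V=\frac1p+\frac1{p^2}\sum_{j\ne k}\Big[\Lambda(\widetilde K_{jk})+\sum_\pm\int_0^T\widehat\varphi_\tau\Big(\frac{W_j\mp W_k}{\sqrt2}\Big)d\mu_\pm(\tau)\Big].$$
Its error has four parts.

1. The Lipschitz term contributes $O(m^{-1/2})$.

2. The latent part $\zeta$ of $(W_j\mp W_k)/\sqrt2$ satisfies $|\zeta|^2/m\sim(1\mp K_{jk})\chi_m^2/m$. For $b,y\ge0$, we have $|e^{-by}-e^{-b}|\le2|y-1|$. Replacing $f_\pm(1\mp K_{jk})$ by $f_\pm(|\zeta|^2/m)$ thus costs $O(m^{-1/2})$.

3. Truncation at $T$ costs $O(T^{-2\beta})$, by (9).

4. Given the latent trajectories, the integrals are unbiased for the truncated expressions. Those belonging to disjoint pairs are conditionally independent, and each pair meets $O(p)$ others. By Lemma 10, Minkowski's inequality and (9), their average has conditional standard deviation at most a constant times
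$$p^{-1/2}p^{1/4}\int_0^T(m^{-1/2}+\delta\tau^2)\,d\mu_+\lesssim m^{-1/2}+p^{-1/4}(\log p)^{3/2}T^{-2\beta}.$$

Hence $\mathbb E|\widehat V-V_g|\lesssim m^{-1/2}+T^{-2\beta}$, as required.

### B.3 Lower Bound in Theorem 5

Theorem 3 and (1) give the first two terms. They also give the third when $r\le\delta$, so assume $r>\delta$.

Put $L=\lceil\log p\rceil\le m$ and $H=c_1\delta\sqrt L$, with $c_1$ small. Consider
$$Z_1=Z_2=X,\qquad Z_j=b_jX+\sqrt{1-b_j^2}\,\xi_j\quad(j\ge3),$$
where $b_j\in[1-H,1]$ and $X,\xi_3,\dots,\xi_p$ are independent standard normal variables. These models belong to the class for the family $\{S_1,S_2\}$. With $b_1=b_2=1$, protocol $S_1$ has $Q_{jk}=b_jb_k/(1+r)$.

**The priors.** Let $\Phi_n$ be the Fejér probability measure on $[-\pi,\pi]$. Its Fourier coefficients are $(1-|l|/n)_+$, and its density is at most $n/(2\pi)$. Let $\pi_0=\Phi_{2L}$, and let $\pi_1$ be the equal mixture of $\Phi_L$ and the point mass at zero.

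The coefficients of $\pi_1-\pi_0$ vanish for $|l|\le L$ and otherwise lie in $[0,1/2]$. Under prior $\iota\in\{0,1\}$, draw $b_3,\dots,b_p$ independently as
$$b=1-H\sin^2(\theta/2)=1-H/2+(H/2)\cos\theta,\qquad\theta\sim\pi_\iota.$$
The moments $B_{\iota\nu}=\mathbb E_\iota b^\nu$ agree for $\nu\le L$.

**Separation of values.** In the expansion $b^\nu=\sum_lc_{\nu l}\cos l\theta$, all coefficients are non-negative. Differentiating twice at zero gives $\sum_ll^2c_{\nu l}=\nu H/2$. Therefore
$$0\le B_{1\nu}-B_{0\nu}\le\frac{\nu H}{4L^2}.$$
The atom of $\pi_1$ and the density bound for $\pi_0$ give
$$B_{1\nu}\ge\frac12,\qquad B_{0\nu}\le\frac L\pi\int_{\mathbb R}e^{-\nu H\theta^2/\pi^2}d\theta=L\sqrt{\frac\pi{\nu H}}.$$

Set $x_*=H/L^2$, $\bar V_\iota=\sum_\nu\alpha_\nu B_{\iota\nu}^2$ and $\bar F_\iota=\sum_\nu\alpha_\nu(1+r)^{-\nu}B_{\iota\nu}^2$. By (2) and $x_*\le c_1r$,
$$\bar V_1-\bar V_0\ge\frac18\sum_{\nu\ge8\pi/x_*}\alpha_\nu\gtrsim x_*^\beta,\qquad0\le\bar F_1-\bar F_0\lesssim x_*r^{\beta-1}\le c_1^{1-\beta}x_*^\beta.$$
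The implied constants do not depend on $c_1$, and $\bar F_\iota,\bar V_\iota\in[C_g(1/4),1]$. For small $c_1$, it follows that
$$\bar F_0/\bar V_0-\bar F_1/\bar V_1\gtrsim(H/L^2)^\beta.\tag{10}$$

The summands of $V_g$ lie in an interval of length $O(H^\beta)$. By convexity of $C_g$ on $[0,1]$, so do those of $F_g$. Summands with disjoint index pairs are independent, and all but $O(p)$ have mean $\bar V_\iota$ or $\bar F_\iota$, respectively.

With prior probability at least $0.9$, the value is thus within $O(H^\beta/\sqrt p)$ of $\bar F_\iota/\bar V_\iota$. For $p$ above a constant $p_0$, this is less than a quarter of the gap in (10).

**Indistinguishability.** Reveal the factor vector $X\in\mathbb R^m$. With probability at least $0.9$, it satisfies $|X|^2\le10m$. Given $X$, the columns $W_j$ are independent. For $x=1-b_j$, the column density $q_x$ is that of
$$\mathcal N\big((1-x)X,\,(\sigma^2+2x-x^2)I_m\big).$$

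This density is analytic in $x$ on the complex disc $|x|\le\rho:=c_2\delta\sqrt L\le c_2\sigma^2$. Completing the square shows that a normal density with complex mean $\mu$ and variance $v$, where $\operatorname{Re}v>0$, has $L^1$ norm
$$\Big(\frac{|v|}{\operatorname{Re}v}\Big)^{1/2}\exp\Big\{\frac{(\operatorname{Im}\mu)^2}{2\operatorname{Re}v}\Big\}.$$
For a small absolute constant $c_2$, on the disc and the event $|X|^2\le10m$,
$$\|q_x\|_1\le\exp\big(Cm\rho^2/\sigma^4+\rho^2|X|^2/\sigma^2\big)\le e^L.$$
By Cauchy's formula, the $n$th Taylor coefficient of $q_x$ has $L^1$ norm at most $e^L\rho^{-n}$.

Take $c_1\le e^{-3}c_2$. The first $L$ moments agree, so the two mixture densities of a column differ in $L^1$ by at most
$$e^L\sum_{n>L}e^{-3n}\le p^{-2}.$$
The full mixtures are therefore within total variation $0.1+1/p\le0.35$.

Any test between them has total error at least $0.65$. Apply this to the test that chooses the ratio $\bar F_\iota/\bar V_\iota$ nearer to an estimate. Under one prior, the estimate misses the true value by a quarter of the gap with probability at least $0.2$. Since $H/L^2\asymp\delta(\log p)^{-3/2}$, this proves the bound for $p\ge p_0$.

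**Bounded grids.** For $p<p_0$, compare $b_j=1$ with $b_j=1-H'$ for all $j\ge3$, where $H'=c_3\delta$. The difference in $V_g$ is at least $cH'^\beta/p_0^2$. The difference in $F_g$ is $O(H'r^{\beta-1})=O(c_3^{1-\beta}H'^\beta)$. The same Taylor bound gives total variation at most $0.1+O(c_3)$. For small $c_3$, two-point testing gives risk at least $c\delta^\beta$.

For fixed $m,p,\sigma$, the observation laws and values are continuous in $K$. The bound therefore also holds over positive-definite models. ∎

## Appendix C. Proofs for Calibration Design

### C.1 Lower Bounds in Theorem 7

Suppose that a design of cost $n$ has $\mathcal E(r)\le\varepsilon$. Put $h_1=\max\{r,(\sqrt2\varepsilon)^{1/\beta}\}\asymp h_*$. Then
$$J(h)\ge\frac{h^{2\beta}}{2\varepsilon^2}\qquad(h_1\le h\le1).\tag{11}$$
By monotonicity, $J(h)\ge h^{2\beta}/(8\varepsilon^2)$ on $[h_1,2]$. Also,
$$\int_0^\infty\frac{J(h)}{h^2}\,dh=\sum_i\int_0^\infty\frac{dh}{(h+1/M_i)^2}=n.$$
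These two facts give the lower bound on $n_\infty$.

Now suppose that there are at most $k$ tiers, and put $R=2kn\varepsilon^2$. A tier with replication count $M$ contributes at most $n\min(1/M,Mh^2)$ to $J(h)$. By (11), for every $y=\log(1/h)\in[0,\log(1/h_1)]$, some tier satisfies
$$\frac{\log(M/R)}{2\beta}\le y\le\frac{\log(MR)}{2(1-\beta)}.$$
Taking $y=0$ shows that $R\ge1$. If one of these intervals contains $y$, its right endpoint is at most $(\beta y+\log R)/(1-\beta)$.

Order a minimal subcover from left to right. The first interval contains zero, and each later interval contains the right endpoint of its predecessor. Iterating at most $k$ times gives
$$\log(1/h_1)\le\frac{s_k}\beta\log R.$$
Thus $n\ge\varepsilon^{-2}h_1^{-\beta/s_k}/(2k)$.

### C.2 Upper Bounds in Theorem 7

It suffices to have $J(h)\ge h^{2\beta}/\varepsilon^2$ on $[h_*,1]$, since $h^\beta\le\varepsilon$ for $r\le h<h_*$.

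Put $R=h_*^{-\beta/s_k}$, $y_0=0$ and $y_l=(\beta y_{l-1}+\log R)/(1-\beta)$. Then $y_k=\log(1/h_*)$. Give tier $l$ the replication count and size
$$M_l=\lceil Re^{2\beta y_{l-1}}\rceil,\qquad m_l=\lceil4\varepsilon^{-2}e^{-2\beta y_{l-1}}\rceil.$$
Since $e^{-\beta y_{l-1}}\ge\varepsilon$, the cost is at most $10kR\varepsilon^{-2}$. For $\log(1/h)\in[y_{l-1},y_l]$,
$$J(h)\ge\frac{m_l}4\min(1,M_l^2h^2)\ge\varepsilon^{-2}\min\big(e^{-2\beta y_{l-1}},e^{2(1-\beta)y_l}h^2\big)\ge\frac{h^{2\beta}}{\varepsilon^2}.$$

With unrestricted tiers, use $\lceil9\varepsilon^{-2}2^{-2\beta l}\rceil$ units with $2^l$ replicates for every $l\ge0$ such that $2^{-l}\ge h_*$. Tier $l$ gives the required inequality on $[2^{-l-1},2^{-l}]$. The cost is at most $10\varepsilon^{-2}\sum_l2^{(1-2\beta)l}$, which has the stated order. ∎

### C.3 Proof of Proposition 8

For the scales $h_l=2^{-l}\ge\varepsilon^2$, put $a_l=h_l/\varepsilon^2$. The pilot uses $\lceil a_l^{3/4}\rceil$ units with $2^l$ replicates at each scale. It costs at most $2\varepsilon^{-2}\sum_la_l^{-1/4}\lesssim\varepsilon^{-2}$.

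There are $O(p^2)$ quantities $x$ in Lemma 9. Flag scale $l$ if the pilot estimate $\widehat x_{h_l}$ of any of them lies in $[h_l/4,4h_l]$. By that lemma, a quantity outside $[h_l/8,8h_l]$ causes a flag with probability $O(a_l^{-3/4})$. These bounds are summable, so the expected number of flags is $O(p^2)$.

The second stage repeats the pilot design on fresh units. At each flagged scale, it adds $\lceil a_l\rceil$ units with $2^l$ replicates, at cost at most $2\varepsilon^{-2}$. This gives the stated expected cost.

Apply the estimator of Appendix A.2 to the second stage, and use (4) conditionally on the pilot. For $0<h\le1$, we always have $1+J(h)\gtrsim1+(h/\varepsilon^2)^{3/4}$. The integral in (4) is therefore $O(\varepsilon)$.

The remaining term is at most $\varepsilon$ if $x\le\varepsilon^2$. Otherwise, choose $l$ with $x\in[h_l/2,2h_l]$. By Lemma 9, this scale is unflagged with probability $O(a_l^{-3/4})$. The term thus has expectation at most a constant times
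$$\sqrt{h_l}\,(a_l^{-1/2}+a_l^{-3/4})\le2\varepsilon.$$
The value and regret bounds follow as in Appendix A.2. ∎
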